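\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\bad}{\overline{\X\setminus\Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{Backstepping synergistic Lyapunov functions through chains of integrators when the synergy gap vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the backstepping theorems of Mayhew, Sanfelice, and Teel for synergistic Lyapunov function and feedback (SLFF) pairs to pairs that must switch arbitrarily close to the attractor. From a weak SLFF pair for an affine control system, we construct an SLFF pair for the system extended by $k$ integrators, with the same logic modes and no extra dynamic variables. Apart from standing regularity assumptions, the requirement is local. Near the attractor, the jumps of the feedback must be at most of the order of the synergy gap raised to the power $k/(k+1)$, with matching conditions on its first $k$ time derivatives. Counterexamples show that this exponent cannot be lowered under the same standing assumptions, and that without some condition on the jumps backstepping can fail even for $C^\infty$ data. The results are illustrated on two unstable plants that share one actuator.
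\end{abstract}

\section{Introduction}

Hybrid feedback can stabilize systems that no continuous feedback stabilizes. When the obstruction is global, as in attitude control, switching is needed only away from the target. When it is local, as for nonholonomic systems or switched systems with no stabilizable mode, switching is needed in every neighborhood of the target.

Synergistic Lyapunov function and feedback (SLFF) pairs were introduced in \cite{MSTa} and generalized in \cite{MST}. The logic mode is switched when doing so lowers the Lyapunov function enough, and the available decrease is the \emph{synergy gap}. The state-dependent gap of \cite{MST} can describe both kinds of obstruction. However, the backstepping results \cite[Theorems 3 and 4, Section VII]{MST} all require every mode to be effective near the attractor. They also require either a ``ready-made'' pair or a gap bounded away from zero.

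Later work lets the logic variable flow and treats parametric uncertainty \cite{CSS,WT}. The backstepping design in \cite{WT} assumes a constant positive gap and adds a filter state. We know of no backstepping theorem for general SLFF pairs whose ineffective region reaches the attractor. For continuous feedback, the problem of adding an integrator is studied in \cite{CP}.

We obtain the following results for affine systems satisfying the regularity conditions of Assumption~\ref{as}.

$\bullet$ A weak SLFF pair can be backstepped through $k$ integrators if it is \emph{$k$-ready}. This local condition, defined in Section~\ref{s:ready}, compares the jumps of the feedback and of its derivatives with the gap. For $k=1$ and pairs that are not pure, it allows jumps of the order of the square root of the gap, where \cite{MST} needs a linear bound. See Theorem~\ref{t:main}.

$\bullet$ For $C^\infty$ data, backstepping succeeds for every $k$ in three cases: the gap exceeds a positive-valued function, the gap is at least quadratic near an equilibrium target, or the system is driftless. The last two cases use a preliminary rescaling. See Corollary~\ref{c:all}.

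$\bullet$ The exponent in the $k$-ready condition is optimal for every $k$, in the senses made precise in Theorem~\ref{t:sharp}.

Several tools are borrowed. The implicit time function of Section~\ref{s:bs} is a variant of Korobov's controllability function \cite{K}; see also \cite{PEP}. Weighted Gramians are used to build such functions in \cite{KS}, and two-sided bounds on a dilation generator appear in \cite{PJ}. The damping term follows \cite{JQ}, and the final rescaling follows \cite[Proposition 1]{MST}. The main new device is an error energy that becomes independent of the mode once the tracking error dominates the jumps of the feedback.

\emph{Notation and terminology:} $|\cdot|$ is the Euclidean norm. Gradients $\nabla$ and Jacobians $\D$ are taken with the mode frozen. For a diagonal matrix $H$ and $T>0$, $T^H:=\exp(H\log T)$. The largest weakly invariant subset of a set is the union of the solutions that stay in it for all $t\in\R$. Hybrid systems are understood as in \cite{GST}.

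\section{SLFF pairs}

We recall the definitions of \cite{MST} for the system
\begin{equation}\label{sys}
\dot q=0,\quad \dot z=\phi(q,z)+\psi(q,z)\omega,\qquad (q,z)\in\X .
\end{equation}
Here $\omega\in\R^m$ and $\X=Q\times M$, with $Q$ finite and $M\subset\R^n$ closed. All data are defined on $Q\times\R^n$. Let $\A\subset\Y\subset\X$, with $\A$ compact and $\Y$ closed.

Let $V$ be $C^1$ and, on $\X$, nonnegative, zero exactly on $\A$, and with compact sublevel sets. Let $\kappa$ be continuous, put $F:=\phi+\psi\kappa$ and $b:=\psi^\top\nabla V$, and suppose that $\langle\nabla V,F\rangle\le0$ on $\Y$. Define
\begin{align*}
\E&:=\{(q,z)\in\Y:\langle\nabla V,F\rangle=0\},\\
\W&:=\{(q,z)\in\X:b=0\},\\
\mu_V(q,z)&:=V(q,z)-\min_{s\in Q}V(s,z).
\end{align*}
Let $\Psi$ and $\Omega$ be the largest weakly invariant subsets of $\E$ and $\E\cap\W$, respectively, for $\dot z=F(q,z)$. Let $\delta:\X\to\R_{\ge0}$ be continuous; $\delta=0$ is allowed.

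The pair $(V,\kappa)$ is an \emph{SLFF pair relative to $(\A,\Y)$ with gap exceeding $\delta$} if $\mu_V>\delta$ on $(\Psi\cup\bad)\setminus\A$. It is a \emph{weak} SLFF pair, with gap \emph{weakly} exceeding $\delta$, if
\[
g:=\mu_V-\delta>0\quad\text{on}\quad\Sigma:=(\Omega\cup\bad)\setminus\A .
\]
It is \emph{pure} if $\Y=\X$.

By \cite[Proposition 1 and Theorem 2]{MST}, the gap of an SLFF pair exceeds some continuous $\hat\delta$ that is positive off $\A$, and the following controller renders $\A$ globally asymptotically stable: flow with $\omega=\kappa$ while $\mu_V\le\hat\delta$, and jump to a minimizer of $V(\cdot,z)$ when $\mu_V\ge\hat\delta$. Its solutions flow only in $\Y$ and never increase $V$. The maximal ones are complete when $M=\R^n$.

Call a function of $z$ \emph{regular of order $l$} if it is $C^1$, and so are its iterated Lie derivatives of order at most $l$ along the fields $\phi(q,\cdot)$ and the columns of $\psi(q,\cdot)$, $q\in Q$. Fix an integer $k\ge1$.

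\begin{assumption}\label{as}
The functions $\phi$ and $\psi$ are continuous, and $C^\infty$ off $\A$. Each $\kappa(q,\cdot)$ is regular of order $k$. Moreover, $\A\subset\W$.
\end{assumption}

The first two conditions hold for $C^\infty$ data. The third holds if $M$ is $\R^n$, or a submanifold without boundary to which the columns of $\psi$ are tangent, because $V$ is minimal on $\A$.

\begin{example}[Shared actuator]
Let $Q=\{1,2\}$, $M=\R^2$, $q':=3-q$, and $\dot z=z+e_q\omega$, where $e_q$ is the $q$th unit vector. Take $\A=Q\times\{0\}$ and
\[
V=z_q^2+2z_{q'}^2,\quad\kappa=-10z_q,\quad\Y=\{|z_{q'}|\le2|z_q|\}.
\]
On $\Y$ we have $\langle\nabla V,F\rangle\le-2z_q^2$, so $\E=\A$. On $\bad$ we have $\mu_V=z_{q'}^2-z_q^2\ge\frac35|z|^2$. Thus $(V,\kappa)$ is an SLFF pair. \hfill$\square$
\end{example}

\section{Refinement of the ready-made property}\label{s:ready}

\subsection{Ready-made pairs}

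A weak SLFF pair that is type I ready-made relative to $\sigma$, in the sense of \cite{MST}, satisfies
\begin{gather}
\sigma(\kappa(q,z)-\kappa(s,z))<g(q,z)\quad\forall(q,z)\in\Sigma,\ s\in Q,\label{rm}\\
\bad\cap\A=\emptyset.\label{sep}
\end{gather}
In \cite[Theorem 3]{MST} the pair is pure and $\sigma$ is a positive definite quadratic form. In \cite[Theorem 4]{MST} the pair need not be pure, but $\sigma(v)=L|v|$. The construction with extra states in \cite[Section VII]{MST} also needs (\ref{sep}).

\begin{example}[Shared actuator]
No choice of pair relative to $\A$ satisfies (\ref{sep}). Otherwise $V(q,\cdot)$ would certify stability of the origin in the fixed mode $q$, although $\dot z_{q'}=z_{q'}$. \hfill$\square$
\end{example}

\subsection{$k$-ready pairs}

Let $\Lie_p$ be the Lie derivative along $F(p,\cdot)$, and let $K_j(p,\cdot):=\Lie_p^j\kappa(p,\cdot)$. Given reference functions $\bar K_0,\dots,\bar K_{k-1}$ of $z$ alone, with $\bar K_j$ regular of order $k-j$, define the $C^1$ functions
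\[
D_{ij}(p,\cdot):=\Lie_p^i\bigl(K_j(p,\cdot)-\bar K_j\bigr),\qquad j<k,\ \ i+j\le k .
\]
Call $(q,p,z)$ \emph{admissible} if $(q,z)\in\Sigma$ and $V(p,z)\le V(q,z)$. A weak SLFF pair with gap weakly exceeding $\delta$ is \emph{$k$-ready} if there are reference functions, a neighborhood $U$ of $\A$, and $L>0$ with the following properties.
\begin{itemize}
\item[(R1)] For $i+j<k$ and admissible $(q,p,z)$ with $(q,z)\in U$,
\[
|D_{ij}(p,z)|\le L\,g(q,z)^{(k-i-j)/(k+1)} .
\]
\item[(R2)] For $i+j=k$, $D_{ij}(p,z)=0$ whenever $(p,z)\in\A$ and $(q,z)\in\A\cap\bad$ for some $q$.
\end{itemize}
For $k=1$, (R1) reads $|\kappa(p,z)-\bar K_0(z)|^2\le L^2g(q,z)$. Condition (R2) is vacuous under (\ref{sep}). It also holds if $F=0$ on $\A$, since $i\ge1$ there.

To motivate the exponent, note that $k$ integrators with bounded input need a time of order $\Delta^{1/k}$ to follow a jump of size $\Delta$. Meanwhile $V$ can grow by an amount of order $\Delta^{1+1/k}$, which the gap has to cover.

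\begin{lemma}\label{l:rm}
\emph{Under Assumption~\ref{as}, a weak SLFF pair is $k$-ready if $\overline\Sigma\cap\A=\emptyset$, in particular if $\delta$ is positive valued. It is $1$-ready if it is type I ready-made relative to a positive definite quadratic form or to $L|v|$.}
\end{lemma}

Indeed, in the first case (R1) and (R2) are vacuous. In the second, take $\bar K_0=\kappa(q_*,\cdot)$ for a fixed mode $q_*$ and use (\ref{rm}), (\ref{sep}), and the boundedness of $g$ near $\A$.

\section{Backstepping through a chain of integrators}\label{s:bs}

\subsection{From a weak, $k$-ready SLFF pair}

Let $w=(\omega_0,\dots,\omega_{k-1})\in\R^{km}$, $Aw:=(\omega_1,\dots,\omega_{k-1},0)$, and $Bu:=(0,\dots,0,u)$. On $\X_k:=\X\times\R^{km}$, we consider
\begin{equation}\label{ext}
\dot q=0,\quad\dot z=\phi(q,z)+\psi(q,z)\omega_0,\quad\dot w=Aw+Bu,
\end{equation}
with the target set
\[
\A_k:=\{(q,z,w):(q,z)\in\A,\ \omega_j=K_j(q,z)\ \forall j<k\}.
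\]
Define $H:=\operatorname{diag}(kI,(k-1)I,\dots,I)$ and
\[
\Gamma:=\int_0^\infty\frac{e^{-At}BB^\top e^{-A^\top t}}{(1+t)^{2k}}\,dt,\qquad G:=-\tfrac12B^\top\Gamma^{-1}.
\]
Write $\langle x,y\rangle_\Gamma:=x^\top\Gamma^{-1}y$, with norm $\|\cdot\|$.

\begin{lemma}\label{l:gram}
\emph{The matrix $\Gamma$ is positive definite, and there is $\alpha>0$ such that $\|\eta\|=1$ implies}
\[
\langle\eta,(A+BG)\eta\rangle_\Gamma\le-\alpha,\qquad\tfrac12\le\langle\eta,H\eta\rangle_\Gamma\le k+\tfrac12 .
\]
\end{lemma}

The design uses a small damping term $d(q,z)$ and a function $\epsilon(T)$ that tends to zero slowly as $T\to0$. Both are specified in the proof. A tilde marks an object computed with $\kappa-d$ in place of $\kappa$ and the same reference functions. Define the tracking errors
\[
\xi_j:=\omega_j-\tilde K_j(q,z),\qquad\bar\xi_j:=\omega_j-\bar K_j(z).
\]
For a gain $\Lambda\ge1$, let $\Pi(T):=(\Lambda\epsilon(T))^{-1}T^{-H}$. For $\xi\ne0$, define $T$, $\eta$, and $S$ by
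\begin{equation}\label{TS}
\eta=\Pi(T)\xi,\quad\|\eta\|=1,\quad S=\Lambda^{1+a}\bigl(T\epsilon(T)\bigr)^{k+1},
\end{equation}
where $a:=1/(4k+2)$. Set $T=S=0$ when $\xi=0$. Define $\bar T,\bar\eta,\bar S$ from $\bar\xi$ in the same way; they do not depend on $q$.

We measure the jumps against the error by
\[
n_{ij}:=\frac{\tilde D_{ij}(q,z)}{\Lambda\epsilon(\bar T)\bar T^{k-i-j}},\qquad\N:=\Bigl(\sum_{i,j}|n_{ij}|^2\Bigr)^{1/2},
\]
with $\N:=\infty$ when $\bar\xi=0$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. For a small constant $\tau>0$, define the error energy
\begin{equation}\label{E}
E(\Lambda;q,z,w):=S^{1-h}\bar S^{h},\qquad h:=\chi(\N/\tau),
\end{equation}
with $E=S$ where $h=0$. A switch between two modes with $h=1$ leaves $E$ unchanged.

Finally, given a nondecreasing gain schedule $\Lambda(\cdot)$ and a rescaling $\rho$, define
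\begin{equation}\label{pair}
\begin{aligned}
W&=V(q,z)+E(\Lambda(W);q,z,w),\qquad V_k:=\rho(W),\\
\kappa_k&:=\tilde K_k(q,z)+\Lambda\epsilon(T)G\eta\quad\text{with }\Lambda=\Lambda(W).
\end{aligned}
\end{equation}
The last term is zero when $\xi=0$.

\begin{theorem}\label{t:main}
\emph{Let Assumption~\ref{as} hold. Let $(V,\kappa)$ be a weak SLFF pair for (\ref{sys}) relative to $(\A,\Y)$ with gap weakly exceeding $\delta$, and suppose that it is $k$-ready. Then $d$, $\epsilon$, $\tau$, $\Lambda(\cdot)$, $\rho$, and a closed set $\Y_k\supset\Y\times\R^{km}$ can be chosen so that $(V_k,\kappa_k)$ is a (non-weak) SLFF pair for (\ref{ext}) relative to $(\A_k,\Y_k)$ with gap exceeding $\delta$. Moreover,
\begin{equation}\label{keep}
\mu_{V_k}>0\quad\text{on}\quad\bigl(\bad\setminus\A\bigr)\times\R^{km}.
\end{equation}
If (\ref{sep}) holds, one may take $\Y_k=\Y\times\R^{km}$. In particular, a pure pair yields a pure pair.}
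\end{theorem}

It is observed in \cite[Section V]{MST} that a $\delta$ with zeros is not a usable switching threshold for the extended system. We therefore apply \cite[Proposition 1]{MST} to the new pair. This gives a threshold that depends on $w$ and is positive off $\A_k$, and hence a hybrid feedback that globally asymptotically stabilizes $\A_k$.

By Lemma~\ref{l:rm}, Theorem~\ref{t:main} covers the hypotheses of \cite[Theorems 3 and 4]{MST} under Assumption~\ref{as}. The price of the extension is that $V_k$ is implicit and $\kappa_k$ is in general only continuous, as the definition of an SLFF pair permits. For this reason the $k$ integrators are added in a single step.

The ``total'' gap of \cite{MST} asks for $\mu_V>\delta$ also at points $(q,z)\notin\A$ with $(s,z)\in\A$ for some $s$. Since $V_k\ge V$, this property is inherited if $K_j(q,z)=K_j(s,z)$ for $j<k$ whenever both points lie in $\A$.

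\subsection{Pairs that can be backstepped for every $k$}

\begin{corollary}\label{c:all}
\emph{Let $(V,\kappa)$ be a weak SLFF pair with $\phi,\psi,\kappa$ of class $C^\infty$ and $\A\subset\W$. In each of the following cases, (\ref{ext}) has an SLFF pair with mode set $Q$ for every $k$.
\begin{itemize}
\item[(a)] The gap weakly exceeds a positive-valued $\delta$. The target is $\A_k$, and the new gap exceeds $\delta$.
\item[(b)] $M=\R^n$, $\A=Q_0\times\{0\}$ with $Q_0\subset Q$, $\phi$ and $\kappa$ vanish on $\A$, $V$ is $C^2$, and $\mu_V\ge c_0|z|^2$ on $\Sigma$ near $\A$ for some $c_0>0$. The target is $\A\times\{0\}$.
\item[(c)] $\phi\equiv0$. The target is $\A\times\{0\}$.
\end{itemize}}
\end{corollary}

\begin{example}[Shared actuator]
Case (b) applies with $c_0=3/5$. The two plants are therefore globally asymptotically stabilized by a two-mode synergistic feedback when the actuator is driven through any number of integrators. \hfill$\square$
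\end{example}

\section{Limits of backstepping}

The next result shows that the bound on $D_{00}$ in (R1) cannot be relaxed by any factor that is unbounded as the jump tends to zero.

\begin{theorem}\label{t:sharp}
\emph{Fix $k\ge1$ and a positive function $\nu$ with $\nu(0^+)=0$. There are three systems (\ref{sys}) with $Q=\{-1,1\}$, $M=\R^2$, $m=1$, and $\A=Q\times\{0\}$. Each has an SLFF pair that satisfies Assumption~\ref{as}, with $F=0$ and $\kappa=0$ on $\A$ and $K_j=0$ on $\Sigma$ for all $j\ge1$. They have the following further properties.
\begin{itemize}
\item[(i)] In the first, $\phi$ and $\psi$ do not depend on $q$, and
\begin{equation}\label{almost}
\nu(|\kappa|)\,|\kappa|^{1+1/k}\le\mu_V\quad\text{on }\Sigma .
\end{equation}
No solution of (\ref{ext}) with $z(0)\ne0$ and bounded $u$ has $(z,w)\to0$. In particular, (\ref{ext}) has no SLFF pair with target $\A_k$.
\item[(ii)] In the second, $\phi,\psi,\kappa$ are $C^\infty$ and (\ref{almost}) holds. No SLFF pair for (\ref{ext}) with target $\A_k$ satisfies (\ref{keep}).
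\item[(iii)] In the third, $\phi,\psi,\kappa,V$ are $C^\infty$, and $\phi$ and $\psi$ do not depend on $q$. The two negative conclusions of (i) hold.
\end{itemize}}
\end{theorem}

With $\bar K_j=0$ and $\delta=0$, the pairs in (i) and (ii) meet every requirement of Theorem~\ref{t:main} except for the factor $\nu$ in (\ref{almost}). In both, $V$ is $C^1$, and in (i) the function $\psi$ is only continuous at the origin. Part (iii) does not claim (\ref{almost}). We do not determine the best exponent when the plant is $C^\infty$ and (\ref{keep}) is not required.

\section{Appendices}

\subsection{Proof of Lemma \ref{l:gram}}

Let $Z(t):=e^{-At}BB^\top e^{-A^\top t}$. This is a polynomial of degree $2k-2$, so the integral converges, and $\Gamma>0$ by controllability. The $j$th block of $e^{-At}B$ is a monomial of degree $k-1-j$. Hence
\[
Z'=-AZ-ZA^\top,\qquad tZ'=HZ+ZH-2Z .
\]
Integration by parts gives
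\begin{align*}
A\Gamma+\Gamma A^\top&=BB^\top-2k\int_0^\infty\frac{Z\,dt}{(1+t)^{2k+1}},\\
H\Gamma+\Gamma H&=\Gamma+2k\int_0^\infty\frac{t\,Z\,dt}{(1+t)^{2k+1}} .
\end{align*}
Thus $(A+BG)\Gamma+\Gamma(A+BG)^\top<0$ and $\Gamma\le H\Gamma+\Gamma H\le(2k+1)\Gamma$. Multiplying on both sides by $\Gamma^{-1}$ proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t:main}}

Throughout, $c$ is a positive integer. Constants $C$ depend only on $k$, $m$, and $\chi$. Constants $C_c$, and those in $O_c(\cdot)$, may also depend on the data and on $c$, but not on $\Lambda$.

Solutions in $\E$ keep $V$ constant, so they are bounded, and the Arzel\`a--Ascoli theorem shows that $\Omega$ is closed. Hence $g$ has a positive lower bound on the part of $\Sigma$ in any compact set disjoint from $\A$.

\emph{Step 1: the damping term.} The open set $O:=\{b\ne0\}\subset Q\times\R^n$ is disjoint from $\A$. Choose smooth functions $\zeta_l\ge0$ with compact supports in $O$ whose positivity sets cover $O$, and constant vectors $v_l$ with $b^\top v_l>0$ on $\operatorname{supp}\zeta_l$. Put $d:=\sum_l a_l\zeta_lv_l$ with $a_l>0$.

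For admissible triples with $(p,z)\in\operatorname{supp}\zeta_l$, the point $(q,z)$ stays in a compact set disjoint from $\A$, because $V(q,z)\ge V(p,z)$. So $g(q,z)\ge g_l$ for some $g_l\in(0,1]$. Choose $a_l$ so small that the $l$th term has $C^1$ norm at most $2^{-l}g_l$, and so do its Lie derivatives of order at most $k$ along the fields of its own mode.

Then $b^\top d>0$ on $O$. The function $d$ and these Lie derivatives of it are $C^1$, vanish off $O$, and are bounded at $(p,z)$ by $g(q,z)$ for every admissible triple.

Each of $\tilde K_j-K_j$ and $\tilde D_{ij}-D_{ij}$ is a polynomial in Lie derivatives of $\kappa$, the $\bar K_j$, and $d$, and each monomial has a factor coming from $d$. These differences are therefore $C^1$ and vanish on $\A$. They are $O_c(g)$ on admissible triples with $V(q,z)\le c$. On such triples $g\le c$, and $g$ is bounded below if $(q,z)\notin U$. So (R1) gives
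\begin{equation}\label{F1}
|\tilde D_{ij}(p,z)|\le C_c\,g(q,z)^{(k-i-j)/(k+1)},\qquad i+j<k .
\end{equation}

\emph{Step 2: the function $\epsilon$.} Let $\nu_c(r)$ be the supremum of $|\tilde D_{ij}(p,z)|$ over $i+j=k$ and admissible triples with $(q,z)\in\bad$, $V(q,z)\le c$, and $g(q,z)\le r$. Empty suprema are zero. Any limit of such triples as $r\to0$ has $(q,z)\in\A\cap\bad$ and $(p,z)\in\A$. Hence $\nu_c(0^+)=0$ by (R2). Next let
\[
\gamma_c(r):=\sup\{|b|:(q,z)\in\X,\ V\le c,\ b^\top d\le2r|b|\}.
\]
Compactness gives $\gamma_c(0^+)=0$. On $\{V\le c\}$, for all $e\in\R^m$,
\begin{equation}\label{young}
b^\top e\le\tfrac12b^\top d+\gamma_c(|e|)\,|e| .
\end{equation}

The functions $\nu_c$ and $\gamma_c^{1/k}$ are countably many, bounded, and nondecreasing. Let $\gamma\le1$ be a sum of small positive multiples of all of them, so that $\gamma(0^+)=0$. Pick $r_l>0$ with $\gamma(r_l)\le2^{-l}$, put $a':=a/(2k)$, and define
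\[
\epsilon(T):=\sum_{l\ge1}2^{-l}\frac{T^{a'}}{T^{a'}+r_l^{a'}} .
\]
This function is smooth on $(0,\infty)$, with $0<\epsilon\le1$, $\epsilon(0^+)=0$, and $\vartheta:=T\epsilon'/\epsilon\in[0,a']$. If $2^{-l}<\gamma(T)\le2^{1-l}$, then $T>r_l$, so $\epsilon(T)\ge\gamma(T)/4$. Therefore
\begin{equation}\label{eps}
\nu_c\le C_c\epsilon,\quad\gamma_c\le C_c\epsilon^k,\quad\epsilon(\lambda T)\le\lambda^{a'}\epsilon(T)\ \ \forall\lambda\ge1 .
\end{equation}
In particular, $T/\epsilon(T)\to0$ as $T\to0$.

\emph{Step 3: the function $S$.} By Lemma~\ref{l:gram}, for $\xi\neq0$ the derivative of $\log\|\Pi(T)\xi\|$ with respect to $\log T$ lies in $[-k-1,-\frac12]$. So (\ref{TS}) has a unique solution $T$, which is smooth in $(\Lambda,\xi)$. For every $T'>0$,
\begin{equation}\label{lip}
|\log(T/T')|\le2\,\bigl|\log\|\Pi(T')\xi\|\bigr| .
\end{equation}
Also, $T\to0$ as $\xi\to0$ and $T\to\infty$ as $|\xi|\to\infty$. Differentiating (\ref{TS}) gives
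\begin{align}
\mathrm d\log T&=\frac{\langle\eta,\Pi(T)\,\mathrm d\xi\rangle_\Gamma-\mathrm d\log\Lambda}{\langle\eta,H\eta\rangle_\Gamma+\vartheta},\label{dT}\\
\mathrm d\log S&=(1+a)\,\mathrm d\log\Lambda+(k+1)(1+\vartheta)\,\mathrm d\log T.\label{dS}
\end{align}
The upper bound in Lemma~\ref{l:gram} now yields
\begin{equation}\label{mono}
\Lambda\,\partial_\Lambda\log S\le1+a-\frac{k+1}{k+1/2}=-a .
\end{equation}
The same statements hold for $\bar T$ and $\bar S$.

\emph{Step 4: the function $E$.} We take $\tau$ small, depending only on $k$, $m$, and $\chi$. Suppose that $\N\le2\tau$. Since $\bar\xi_j-\xi_j=\tilde D_{0j}$, we have $\|\Pi(\bar T)\xi-\bar\eta\|\le C\tau$. Hence $\xi\ne0$, and by (\ref{lip}),
\begin{equation}\label{close}
|\log(T/\bar T)|+\|\eta-\bar\eta\|+|\log(S/\bar S)|\le C\tau .
\end{equation}
Consequently $S/2\le E\le2S$ everywhere. Also, $h=0$ near every point with $\bar\xi=0$ and $\xi\ne0$. So $E$ is $C^1$ where $\xi\ne0$. Where $\N\le2\tau$,
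\begin{equation}\label{dE}
\mathrm d\log E=(1-h)\,\mathrm d\log S+h\,\mathrm d\log\bar S+\log(\bar S/S)\,\mathrm dh ,
\end{equation}
and elsewhere $E=S$ locally.

By (\ref{dT}), $|\Lambda\partial_\Lambda n_{ij}|\le C|n_{ij}|$, so $|\Lambda\partial_\Lambda h|\le C$. Then (\ref{mono}), (\ref{close}), and (\ref{dE}) give $\Lambda\partial_\Lambda\log E\le-a+C\tau\le0$. Thus $E$ is nonincreasing in $\Lambda$.

Now let $\xi\to0$ with $(\Lambda,z,w)$ bounded. The first partial derivatives of $\log S$ are $O(\epsilon(T)^{-1}T^{-k})$. Where $\N\le2\tau$, the same is true of $\log\bar S$ and $h$. Hence the derivatives of $E$ are $O(T)$. Since $|\xi|\ge\epsilon(T)T^k/C$ for $T\le1$, we also have $E=O(T|\xi|)$. Therefore $E$ is $C^1$ everywhere, with zero derivative where $\xi=0$.

\emph{Step 5: flows.} Freeze $\Lambda$, let $u=\tilde K_k+\Lambda\epsilon(T)G\eta$, and consider points of $\X_k$ with $V+E\le c$ and $\xi\ne0$. There $(T\epsilon(T))^{k+1}\le2c/\Lambda$, so $T=o(1)$. Here $o(1)$ denotes a quantity that tends to zero uniformly as $\Lambda\to\infty$ with $c$ fixed.

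We have $\dot z=\tilde F+\psi\xi_0$ and $|\xi_0|\le C\Lambda\epsilon(T)T^k$. Thus
\[
\dot\xi=A\xi+\Lambda\epsilon(T)BG\eta+O_c(|\xi_0|).
\]
Using $T^{I-H}A=AT^{-H}$ and $T^{I-H}B=B$, we get
\[
y:=T\,\Pi(T)\dot\xi=(A+BG)\eta+O_c(T).
\]
Where $\N\le2\tau$, we have $\dot{\bar\xi}_j=\dot\xi_j+\tilde D_{1j}+O_c(|\xi_0|)$. By (\ref{close}),
\begin{align*}
\bar T\,\Pi(\bar T)\dot{\bar\xi}&=y+O(\tau)+(n_{1j})_{j<k}+O_c(T)\\
&=(A+BG)\bar\eta+O(\tau)+o(1).
\end{align*}
For small $\tau$ and large $\Lambda$, Lemma~\ref{l:gram} and (\ref{dT}) show that $\dot T$ lies in $[-C,-\alpha/(2k+2)]$. So does $\dot{\bar T}$ where $\N\le2\tau$.

Still where $\N\le2\tau$, differentiation gives
\[
\bar T\dot n_{ij}=\frac{\tilde\Lie_q\tilde D_{ij}}{\Lambda\epsilon(\bar T)\bar T^{k-i-j-1}}+O_c(T)+O(|n_{ij}|).
\]
The first term equals $n_{i+1,j}$ if $i+j<k$. If $i+j=k$, it is $O_c(\bar T/\epsilon(\bar T))=o(1)$. Hence $|T\dot h|\le C$ for large $\Lambda$. By (\ref{dS}), (\ref{close}), and (\ref{dE}),
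\[
T\dot E/E\le-\alpha/3+C\tau\le-\alpha/4 .
\]
This bound also holds where $\N>2\tau$, since $E=S$ there.

Next, $\dot V=\langle\nabla V,F\rangle-b^\top d+b^\top\xi_0$. Since $|\xi_0|\le C\Lambda T$, (\ref{eps}) gives
\begin{align*}
\gamma_c(|\xi_0|)|\xi_0|&\le C_c\Lambda^{ka'}\epsilon(T)^k\,\Lambda\epsilon(T)T^k\\
&=C_c\Lambda^{-a/2}S/T=o(1)\,E/T .
\end{align*}
Combining these bounds with (\ref{young}), for all large $\Lambda$,
\begin{equation}\label{flow}
\dot V+\dot E\le\langle\nabla V,F\rangle-\tfrac12b^\top d-\frac{\alpha E}{8T}\quad\text{if }V+E\le c .
\end{equation}
At $\xi=0$ we have $\dot E=0$, and (\ref{flow}) holds without its last term.

\emph{Step 6: jumps.} Let $(q,z)\in\Sigma$ with $V(q,z)\le c$, let $s$ minimize $V(\cdot,z)$, and write $g=g(q,z)$. Superscripts indicate the mode. Suppose that $(q,z)\in\bad$ or $\xi^q=0$. We claim that, for all large $\Lambda$, uniformly in these points and in $w$,
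\begin{equation}\label{jump}
V(s,z)+E^s<V(q,z)+E^q-\delta(q,z).
\end{equation}
It suffices to show that $E^s<E^q+g$.

Define $T_*$ by $\Lambda^{1+a}(T_*\epsilon(T_*))^{k+1}=g/4$. For $p\in\{q,s\}$, let $n^*_{ij}$ be $n_{ij}$ in mode $p$ with $T_*$ in place of $\bar T$. If $l:=k-i-j\ge1$, then $\epsilon(T_*)T_*^l\ge(T_*\epsilon(T_*))^l$. By (\ref{F1}) and $a<1/k$,
\[
|n^*_{ij}|\le C_c\Lambda^{(1+a)k/(k+1)-1}=o(1).
\]
Now let $l=0$ and $(q,z)\in\bad$. Since $g\le c$, we have $T_*\ge(g/(4\Lambda^{1+a}))^{1/(k+1)}\ge g/(4c\Lambda)$. By (\ref{eps}),
\[
|n^*_{ij}|\le\frac{C_c\,\epsilon(g)}{\Lambda\epsilon(T_*)}\le C_c\Lambda^{a'-1}=o(1).
\]

We consider two cases. If $\bar T\le T_*$, then $\|\Pi(T_*)\bar\xi\|\le1$, and so $\|\Pi(T_*)\xi^s\|\le1+o(1)$. This gives $T^s\le(1+o(1))T_*$ and
\[
E^s\le2S^s\le(1+o(1))\,g/2<g .
\]
This case includes $\xi^q=0$, because then $\|\Pi(T_*)\bar\xi\|=o(1)$.

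If $\bar T>T_*$, then $(q,z)\in\bad$, and $|n_{ij}|\le|n^*_{ij}|=o(1)$ for all $i,j$ in both modes. So $h=1$ in both modes, and $E^s=\bar S=E^q$. This proves (\ref{jump}).

\emph{Step 7: the pair.} Choose $\Lambda_c\ge1$ such that (\ref{flow}) and (\ref{jump}) hold for all $\Lambda\ge\Lambda_c$. Choose $\Lambda(\cdot)$ smooth, nondecreasing, and constant on $(-\infty,1]$, with $\Lambda(x)\ge\Lambda_c$ for $x\ge c-1$.

The map $x\mapsto x-V-E(\Lambda(x))$ has derivative at least $1$. So (\ref{pair}) defines a $C^1$ function $W\ge V$. Moreover, $W\le x$ if and only if $V+E(\Lambda(x))\le x$, and likewise with strict inequalities. Hence, on $\X_k$, $W$ has compact sublevel sets and vanishes exactly on $\A_k$. The feedback $\kappa_k$ is continuous because $\epsilon(0^+)=0$.

Along the closed loop,
\[
\bigl(1-\Lambda'(W)\,\partial_\Lambda E\bigr)\dot W=\dot V+\dot E,
\]
where $\dot E$ is taken with $\Lambda$ frozen. Apply (\ref{flow}) with $c-1\le W\le c$. We obtain $\dot W\le0$ on $\Y\times\R^{km}$, with equality only if $\xi=0$ and $(q,z)\in\E\cap\W$. Define the closed set
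\[
\Y_k:=(\Y\times\R^{km})\cup\{(q,z,w)\in\X_k:\dot W\le-V\}.
\]
If (\ref{sep}) holds, the second set may be omitted.

On $\Y_k$ we have $\dot W\le0$. Equality again forces $\xi=0$ and $(q,z)\in\E\cap\W$, because $V=0$ implies $(q,z)\in\Y$. At such points $d=0$ and $\dot z=F$. So the largest weakly invariant subset of $\Y_k\cap\{\dot W=0\}$ lies in the closed set
\[
\Omega_k:=\{(q,z,w):(q,z)\in\Omega,\ \xi=0\}.
\]

A point of $\overline{\X_k\setminus\Y_k}$ has $(q,z)\in\bad$. Suppose it also has $(q,z)\in\A$. Then (\ref{sep}) fails, so $\dot W\ge-V=0$, and the point lies in $\A_k$. Therefore (\ref{jump}) applies at every point of
\[
\Sigma_k:=\bigl(\Omega_k\cup\overline{\X_k\setminus\Y_k}\bigr)\setminus\A_k,
\]
and at every point of the set in (\ref{keep}). Taking $\Lambda=\Lambda(W)$ in (\ref{jump}) gives $\mu_W>0$ at these points. It gives $\mu_W>\delta$ where $W\le1$, since the gain is constant there.

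Each set $\Sigma_k\cap\{1\le W\le c\}$ is compact. So there is a smooth convex $\rho$, with $\rho(0)=0$ and $\rho'\ge1$, such that
\[
\rho'(W/2)\min\{\mu_W,W/2\}>\delta\quad\text{on }\Sigma_k\cap\{W\ge1\}.
\]
The left side is a lower bound for $\mu_{\rho(W)}$, and so is $\mu_W$. Thus $V_k=\rho(W)$ has gap exceeding $\delta$ and satisfies (\ref{keep}). \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{c:all}}

Part (a) follows from Lemma~\ref{l:rm} and Theorem~\ref{t:main}. In (b) and (c) we take $\delta=0$ and $\bar K_j=0$, so that $D_{ij}=K_{i+j}$.

For (b), put $\beta:=(k+1)/(2k)\in(\frac12,1]$. A nonnegative $C^2$ function satisfies $|\nabla V|^2\le C'V$ locally. Hence $V^\beta$ is $C^1$, and $(V^\beta,\kappa)$ is a weak SLFF pair with the same set $\Sigma$. Near $\A$ we have $V=O(|z|^2)$, so concavity gives, on $\Sigma$ near $\A$,
\[
\mu_{V^\beta}\ge\beta V^{\beta-1}\mu_V\ge c_1|z|^{(k+1)/k}
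\]
for some $c_1>0$. Admissible triples near $\A$ have $p\in Q_0$, and then $K_l(p,z)=O(|z|)$ for all $l\le k$. This gives (R1), and (R2) holds because $F=0$ on $\A$.

For (c), construct as in Step 1 a $C^\infty$ scalar function $\lambda=\sum_la_l\zeta_l$ that is positive off $\A$ and vanishes with all its derivatives on $\A$. Choose the $a_l$ so that its derivatives of order at most $k$ at $(p,z)$ are bounded by $\mu_V(q,z)$ on admissible triples.

Replacing $\kappa$ by $\lambda\kappa$ replaces $F$ by $\lambda F$. On each compact level set of $V$ off $\A$, this only reparametrizes time. So $(V,\lambda\kappa)$ is a weak SLFF pair with the same set $\Sigma$. Every term of its functions $K_l$ contains $\lambda$ or a derivative of $\lambda$. Hence $K_l=O(\mu_V)$ on admissible triples near $\A$, and $K_l=0$ on $\A$. This gives (R1) and (R2). In both cases Theorem~\ref{t:main} applies. \hfill$\blacksquare$

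\subsection{Proof of Theorem \ref{t:sharp}}

\emph{The systems.} Use polar coordinates $(r,\theta)$. For $\ell\ge1$ and $1\le j\le5$, let $I_\ell^j:=2^{-\ell}[1-j/20,\,1+j/20]$. Intervals with different $\ell$ are disjoint.

Let $\gamma(r)\ge0$ be smooth, flat at $0$, and zero exactly on $\{0\}\cup\bigcup_\ell I^1_\ell$. Let $\chi_\ell$ and $\hat\chi_\ell$ be dilates of two fixed smooth cutoffs with values in $[0,1]$. The first equals $1$ on $I_\ell^2$ and is supported in $I^3_\ell$. The second equals $1$ on $I^4_\ell$ and is supported in $I^5_\ell$.

Choose large integers $N_\ell\ge100\,\ell\,2^{\ell^2}$, and put
\[
\Delta_\ell:=\ell N_\ell^{-k},\qquad J_\ell:=\{\varphi:\operatorname{dist}(\varphi,\pi\mathbb Z)\le\Delta_\ell\}.
\]
Let $s_\ell$ be smooth and $2\pi$-periodic, with $|s_\ell|\le1$ and $s_\ell=\operatorname{sgn}\sin$ off $J_\ell$. Define
\begin{gather*}
\dot\theta=1,\qquad\dot r=-\gamma(r)+\sum_\ell\beta_\ell\chi_\ell(r)\bigl(\tfrac14\Delta_\ell-\sigma_\ell\,\omega\bigr),\\
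\kappa(q,z):=q\sum_\ell\Delta_\ell\hat\chi_\ell(r),
\end{gather*}
where $\sigma_\ell$ and $\beta_\ell$ depend on the case:
\begin{itemize}
\item[(i)] $\sigma_\ell=s_\ell(N_\ell\theta)$ and $\beta_\ell=2^{-\ell^2}$;
\item[(ii)] $\sigma_\ell=q$ and $\beta_\ell=2^{-\ell^2}$;
\item[(iii)] $\sigma_\ell=s_\ell(N_\ell\theta)$ and $\beta_\ell=e^{-N_\ell}$.
\end{itemize}

The functions $\phi$ and $\kappa$ are $C^\infty$. The function $\psi$ is continuous, zero at the origin, and $C^\infty$ elsewhere. In (ii) it is $C^\infty$ everywhere. On functions of $r$ that are constant on every $I^4_\ell$, the Lie derivative along $\psi$ is zero and that along $\phi$ is $-\gamma\,\partial_r$. So Assumption~\ref{as} holds, and $K_j=0$ on every $I_\ell^4$ for $j\ge1$.

\emph{The pairs.} We drop the index $\ell$ where convenient. Let $\varpi$ be a smooth $\pi$-periodic cutoff with values in $[0,1]$, equal to $1$ on $J$ and supported within $2\Delta$ of $\pi\mathbb Z$. Let $\varrho\ge0$ be smooth and $2\pi$-periodic, with unit mass per period and support in $[-\Delta,\Delta]$ modulo $2\pi$. Define a $2\pi$-periodic function $v$ by $v(0)=0$ and
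\[
v'=\tfrac12-\tfrac52\varpi-m_0\varrho,\qquad m_0:=\int_0^{2\pi}\bigl(\tfrac12-\tfrac52\varpi\bigr)\in[2,\pi].
\]
Then $v'\le\frac12$ everywhere, $v'\le-2$ on $J$, and
\begin{equation}\label{saw}
v(\varphi)-v(\varphi-\pi)=m_0/2\ge1\quad\forall\varphi\in[\pi+\Delta,2\pi-\Delta].
\end{equation}
Building $s$, $\varpi$, and $\varrho$ from fixed profiles, we may assume that the $j$th derivatives of $s$ and $v$ are $O(\Delta^{-j})$ for $j\ge0$.

Let $\varphi_1:=N_\ell\theta$ and $\varphi_{-1}:=N_\ell\theta-\pi$, taken modulo $2\pi$. Define $V(q,z):=R_q^2$, where
\[
R_q:=r+\sum_\ell\frac{\beta_\ell\Delta_\ell}{N_\ell}\,\chi_\ell(r)\,v_\ell(\varphi_q).
\]
For large $N_\ell$ we have $r/2\le R_q\le2r$. The gradient of $R_q$ is bounded off the origin, so $V$ is $C^1$. In (iii), the factor $e^{-N_\ell}$ dominates every power of $2^\ell N_\ell/\Delta_\ell$, so $V$ and $\psi$ are $C^\infty$.

Let $\X\setminus\Y$ be the union of the open sets
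\[
O_\ell:=\{r\in\operatorname{int}I^2_\ell,\ \varphi_q\in(\pi+\Delta_\ell,2\pi-\Delta_\ell)\}.
\]
Outside $O_\ell$, when $r\in\operatorname{int}I_\ell^2$ and $N\theta\notin J$, we have $q=\operatorname{sgn}\sin N\theta$.

We check that $\dot R_q<0$ on $\Y\setminus\A$ when $\omega=\kappa$. For $r\in\operatorname{int}I^2_\ell$,
\[
\dot R_q=-\gamma+\beta\Delta\bigl(\tfrac14-q\sigma+v'(\varphi_q)\bigr).
\]
The bracket is at most $\frac14-1+\frac12$ off $J$, and at most $\frac14+1-2$ on $J$. On $I^3_\ell\setminus\operatorname{int}I^2_\ell$, the function $\gamma$ has a positive minimum. Since $v'\le\frac12$, we get $\dot R_q<0$ there once $N_\ell$ is large. Elsewhere $\dot R_q=-\gamma<0$.

Thus $\E=\A$ and $\Sigma=\bigcup_\ell\overline{O_\ell}$. On $\overline{O_\ell}$ we have $|\kappa|=\Delta_\ell$, and (\ref{saw}) gives
\[
\mu_V\ge r\,\frac{\beta_\ell\Delta_\ell}{N_\ell}\ge2^{-\ell-1}\beta_\ell\,\ell^{-1/k}\,\Delta_\ell^{1+1/k}>0 .
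\]
So $(V,\kappa)$ is an SLFF pair. In (i) and (ii), the coefficient of $\Delta_\ell^{1+1/k}$ does not depend on $N_\ell$. Enlarging $N_\ell$ therefore gives (\ref{almost}).

\emph{The barriers.} Consider a solution of (\ref{ext}) on a time interval of length $t$ during which $r\in I^1_\ell$, $|w|\le\frac1{10}$, and $|u|\le u_0$. Suppose that $\sigma=\operatorname{sgn}\sin N\theta$ whenever $N\theta\notin J$. This is automatic in (i) and (iii). In (ii) it holds if the solution flows only outside $O_\ell$.

Integrate by parts $k$ times, using periodic primitives with zero mean. With $C$ depending only on $k$,
\[
\Bigl|\int\omega_0\operatorname{sgn}\sin N\theta\Bigr|\le\frac CN+\frac{Cu_0t}{N^k}=\frac CN+\frac{Cu_0}{\ell}\,\Delta t .
\]
The time spent with $N\theta\in J$ is at most $2\Delta t/\pi+2\Delta/N$. So replacing $\operatorname{sgn}\sin N\theta$ by $\sigma$ changes the integral by at most $\Delta t/7+1/N$. Since $\dot r=\beta(\Delta/4-\sigma\omega_0)$, the increment of $r$ over the interval is at least
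\[
\beta\Bigl[\Bigl(\frac14-\frac17-\frac{Cu_0}{\ell}\Bigr)\Delta t-\frac{C+1}{N}\Bigr].
\]
For all large $\ell$, depending only on $k$ and $u_0$, this exceeds $-2^{-\ell}/10$. Hence such a solution cannot cross $I^1_\ell$ inward.

In (i) and (iii), suppose that $z(0)\ne0$, $u$ is bounded, and $(z,w)\to0$. Since $\dot r=O(r)$, $z$ does not reach $0$ in finite time. So $r$ crosses $I^1_\ell$ for all large $\ell$ after $|w|$ has fallen below $\frac1{10}$ for good, which is impossible. The hybrid feedback of an SLFF pair with target $\A_k=Q\times\{0\}$ would produce such a solution, so no such pair exists.

In (ii), suppose that $(V_k,\kappa_k)$ is an SLFF pair relative to $(\A_k,\Y')$ that satisfies (\ref{keep}). Choose an initial condition with $z\ne0$ in a sublevel set of $V_k$ on which $|w|\le\frac1{10}$. Let $u_0$ bound $|\kappa_k|$ on that set. Choose $\ell$ so large that $I^1_\ell$ lies below the initial radius and is a barrier for $u_0$.

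By (\ref{keep}), the pair remains an SLFF pair when $O_\ell\times\R^k$ is removed from $\Y'$. The corresponding hybrid feedback yields a solution that stays in the sublevel set, flows only outside $O_\ell$, and converges to $\A_k$. This solution crosses $I^1_\ell$, a contradiction. \hfill$\blacksquare$

\end{document}
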